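# A Short Convergence Proof for Local SGD with Age-Based Worker Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** AgeSel, proposed by Zhu, Zhang and Wang, is a variant of local stochastic gradient descent (SGD) that gives priority to workers who have long been idle. Its convergence theorem asserts that a certain bound on the average squared gradient norm holds for some constant $c$ in a given interval. In this paper, we derive that bound from a single one-round inequality. The proof uses no recursion over local steps, no external lemma and no separate treatment of the workers chosen by age. It gives an explicit $c$ for every selection rule, and it gives the whole interval when selection is unbiased, as the original argument presumes. Two examples show that the whole interval is not valid for AgeSel itself, and that our $c$ has the best possible order. For datasets of equal size, a bound with vanishing error is also obtained.

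## I. Introduction

In parameter-server (PS) training, local SGD saves communication by letting a few workers take several gradient steps before their models are averaged [1]. Zhu, Zhang and Wang [2] choose these workers by their ages, that is, by how long they have been idle. Theorem 1 of [2] bounds the average squared gradient norm of the resulting scheme, AgeSel, for smooth nonconvex objectives.

The proof in [2] follows the pattern of [3]. It imports a bound on the drift of the local models from [4, Lemma 3], splits both terms of the descent inequality over two groups of workers, and then estimates the accumulated local gradients. Separate drift and progress lemmas are also used in [5]. Arbitrary participation is handled in [6] through nested recurrences, and [7] treats uniform sampling under weaker assumptions through a longer chain of lemmas.

Without local steps, SGD with biased gradients has a short analysis [8], and we borrow its point of view. The conditional bias of worker selection appears as an error term in [9]. That non-uniform or correlated participation can leave a permanent error is known from [10], [11].

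In this paper, we treat a whole round as one biased SGD step and measure all errors in the root-mean-square norm. The largest drift error then satisfies one linear inequality, and this one number controls both terms of the descent inequality. Absorbing the drift into the left-hand side of its own estimate is a familiar device, used for squared drifts in, e.g., [12]. Appendices A and B contain the entire proof of the theorem of [2]. Section IV and the other appendices determine how large its constant can be, and the proof does not depend on them.

**Notations.** We write $\|\cdot\|$ for the Euclidean norm or the induced matrix norm, $\langle\cdot,\cdot\rangle$ for the inner product, and $\mathbb I\{\cdot\}$ for an indicator.

## II. Problem Formulation

### A. System Model

Worker $m\in\{1,\dots,M\}$ holds $N_m$ samples and has loss $\mathcal L_m$. The objective is $\mathcal L=\sum_m p_m\mathcal L_m$, where $p_m=N_m/\sum_kN_k$. The initial model $\theta^0$ is fixed.

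In round $j$, the PS selects a set $\mathcal M^j$ of $S$ workers. Each starts from $\theta_m^{j,0}=\theta^j$ and takes $U$ steps with stepsize $\eta$ and minibatch size $B$, after which the results are averaged:

$$
\theta_m^{j,u+1}=\theta_m^{j,u}-\frac{\eta}{B}\sum_{i=1}^B\nabla\mathcal L_m(\theta_m^{j,u};z_{m,i}^{j,u}),
\qquad
\theta^{j+1}=\frac1S\sum_{m\in\mathcal M^j}\theta_m^{j,U}.
\tag{1}
$$

The samples are drawn independently once $\mathcal M^j$ has been chosen. We denote the history before this choice by $\mathcal F^j$, and expectation given both $\mathcal F^j$ and $\mathcal M^j$ by $\mathbb E_j$. A *selection rule* is any way, possibly random, of choosing $\mathcal M^j$ from the history.

### B. Performance Metrics

Put $g^j=\nabla\mathcal L(\theta^j)$, $\delta_m=\nabla\mathcal L_m-\nabla\mathcal L$ and $b^j=\frac1S\sum_{m\in\mathcal M^j}\delta_m(\theta^j)$. Over $J$ rounds, stationarity and selection bias are measured by

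$$
G_J=\frac1J\sum_{j=0}^{J-1}\mathbb E\|g^j\|^2,
\qquad
\beta_J=\frac1J\sum_{j=0}^{J-1}\mathbb E\big\|\mathbb E[b^j\mid\mathcal F^j]\big\|^2 .
$$

We call the selection *unbiased* if $\beta_J=0$.

## III. Age-Based Selection in Local SGD

### A. Algorithm Description

All ages start at zero. After each round, the selected workers return to age zero and all other ages increase by one. A worker is *overdue* if its age is at least a threshold $\tau_{\max}$.

If at least $S$ workers are overdue, AgeSel takes the $S$ oldest, with ties resolved in favor of larger datasets. Otherwise it takes all overdue workers and fills the remaining places by sampling without replacement, with probabilities proportional to $N_m$.

As in [2], let $R$ be the largest number of consecutive rounds needed for every worker to be selected. The only fact about $R$ that the main proof uses is $SR\ge M$.

### B. Convergence Analysis

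The assumptions are those of [2].

**Assumption 1** (Smoothness and Lower Bound). *Every $\nabla\mathcal L_m$ is $L$-Lipschitz, and $\mathcal L\ge\mathcal L^*$.*

**Assumption 2** (Noise and Heterogeneity). *There are $\sigma_L,\sigma_G>0$ such that, for all $m$ and $\theta$,*

$$
\mathbb E\nabla\mathcal L_m(\theta;z)=\nabla\mathcal L_m(\theta),\qquad
\mathbb E\|\nabla\mathcal L_m(\theta;z)-\nabla\mathcal L_m(\theta)\|^2\le\sigma_L^2,\qquad
\|\delta_m(\theta)\|\le\sigma_G .
$$

In particular, $\beta_J\le\sigma_G^2$, and all iterates have finite second moments.

Write $x=\eta LU$ and $\Delta=\mathcal L(\theta^0)-\mathcal L^*$. Theorem 1 of [2] asserts that, for $x\le\frac18$, there is a positive constant $c<c_0:=\frac12-3x-15x^2-90x^3$ with

$$
G_J\le\frac{\Delta}{c\eta UJ}+V,
\qquad
V=\frac1c\left[\frac{\eta L\sigma_L^2}{2SB}+\frac{Z_1}{\eta U}+\Big(3-\frac{2M}{SR}\Big)\frac{\eta LZ_2}{U}\right],
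\tag{2}
$$

where

$$
Z_1=\tfrac52U^2\eta^3L^2(\sigma_L^2+6U\sigma_G^2),\qquad
Z_2=15U^3L^2\eta^2(\sigma_L^2+6U\sigma_G^2)+3U^2\sigma_G^2 .
$$

This statement presupposes $c_0>0$, which fails for $x\ge\frac1{10}$. Our results do not need that restriction. They rest on the following lemma.

**Lemma 1:** *Let Assumptions 1–2 hold and $x\le\frac18$. For every selection rule,*

$$
\frac{\mathbb E_j\mathcal L(\theta^{j+1})-\mathcal L(\theta^j)}{\eta U}
\le\frac34\Big(W-(1-3x)\|g^j\|^2\Big)-\langle g^j,b^j\rangle-\frac18\|g^j\|^2,
\tag{3}
$$

*where $W=\big(\frac xS+4x^2\big)\frac{\sigma_L^2}{BU}+3x\sigma_G^2$.*

*Proof.* See Appendix A. ∎

The selection rule enters (3) only through one inner product. Summing over the rounds gives the main result.

**Theorem 1:** *Under the hypotheses of Lemma 1, for every $J\ge1$,*

$$
(1-3x)\,G_J\le\frac{4\Delta}{3\eta UJ}+W+\frac83\beta_J .
\tag{4}
$$

*Consequently, (2) holds whenever $0<c\le\frac{1-3x}2$ and $4c\beta_J\le x\sigma_G^2$. In particular, it holds*

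1. *for every $c\in(0,x/4]$, under AgeSel or any other selection rule;*
2. *for every $c\in(0,c_0)$, if the selection is unbiased.*

*Proof.* See Appendix B. ∎

Part 1, with $c=\min\{x/4,\,c_0/2\}$, is Theorem 1 of [2] as stated. It has the same $V$ and needs no further hypothesis, and $J$ need not be a multiple of $R$.

The argument in [2] suggests a stronger reading, in which every $c\in(0,c_0)$ is allowed. The difference matters: $V\to0$ as $\eta\to0$ when $c$ is fixed, whereas $V\ge12\sigma_G^2$ when $c\le x/4$. However, step (b2) of [2, (13)] replaces the selected workers by population averages, and [2, (16)] then treats the unweighted average as if it were the weighted one. Together, these steps assume that the selection is unbiased. Part 2 proves the stronger reading under that assumption. Without it, the stronger reading is false, as we show next.

## IV. Tightness Results

This section examines the constant $c$ for AgeSel itself. Put $R_0=\tau_{\max}+\lceil M/S\rceil$. Both examples use exact gradients, so we may take $\sigma_L=1$.

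**Unequal Dataset Sizes.** AgeSel gives every worker a minimum share of the updates, however small its weight. This causes a bias of the kind studied in [10], [11].

**Proposition 1:** *For any $M\ge2$, $S$, $\tau_{\max}$, $U$ and $B$, there is a one-dimensional quadratic instance with $L=\sigma_G=1$ on which AgeSel satisfies $\liminf_{J\to\infty}G_J\ge(2SR_0)^{-2}$ for every $\eta\le1/(8U)$.*

*Proof.* See Appendix C. ∎

**Equal Dataset Sizes.** Even when all participation frequencies are correct, a repeated order can keep the gradient large. The construction adapts dispersal-induced growth from population dynamics [13].

**Proposition 2:** *Let $S=U=B=1$, $\tau_{\max}=0$, $L=70$ and $\sigma_G=16$. For every $\eta\le1/(8L)$, there are an $M$ and an instance with equal dataset sizes on which AgeSel satisfies $\liminf_{J\to\infty}G_J\ge\frac15$, however ties are broken.*

*Proof.* See Appendix D. ∎

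In both examples $cV=O(\eta)$, uniformly in $M$. Hence (2) can hold for arbitrarily large $J$ only if $c=O(\eta)$, which is the order given by Theorem 1.

**A Bound with Vanishing Error.** For equal dataset sizes, Proposition 2 leaves room for a bound whose constants depend on $M$. One follows from Lemma 1 by the Poisson-equation method of stochastic approximation; see, e.g., [14]. A related Markov-chain analysis, for a minimum waiting time between selections, appears in [11].

**Theorem 2:** *Let Assumptions 1–2 hold, let all $N_m$ be equal, and let AgeSel break ties uniformly at random in each round. There is a $K\ge1$, depending only on $M$, $S$ and $\tau_{\max}$, such that for $x\le1/(80K)$, every $c\in(0,c_0)$ and every $J\ge1$,*

$$
G_J\le\frac{\Delta}{c\eta UJ}+3KV+\frac{23K^2\sigma_G^2}{J}.
\tag{5}
$$

*Proof.* See Appendix E. ∎

Taking $c=\frac14$ and $\eta$ of order $J^{-1/2}$ gives $G_J=O(J^{-1/2})$.

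## V. Conclusions

We proved the convergence bound of [2] from one drift inequality and one descent step, for an arbitrary selection rule. Its constant $c$ can be chosen independently of the stepsize under unbiased selection, but for AgeSel it must in general be $O(\eta)$. With equal dataset sizes and random ties, AgeSel still attains the rate $O(J^{-1/2})$. We have not determined how the constant $K$ in that result grows with $M$ and $\tau_{\max}$.

## VI. Appendix

### A. Proof of Lemma 1

Drop the index $j$ from $\theta^j$, $g^j$ and $b^j$, and set

$$
\|X\|_*=(\mathbb E_j\|X\|^2)^{1/2},\qquad \nu^2=\frac{\sigma_L^2}{BU},\qquad a=2\|g\|^2+2\sigma_G^2 .
$$

Both $\|\nabla\mathcal L_m(\theta)\|^2$ and $\|g+b\|^2$ are at most $a$. Write the minibatch gradient in (1) as

$$
\nabla\mathcal L_m(\theta)+\xi_m^u+e_m^u,
\qquad
e_m^u=\nabla\mathcal L_m(\theta_m^{j,u})-\nabla\mathcal L_m(\theta).
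$$

The noise terms $\xi_m^u$ are martingale differences. They are therefore centered and pairwise orthogonal, and $\|\xi_m^u\|_*^2\le U\nu^2$.

Let $D$ be the maximum of $\|e_m^u\|_*$ over $m\in\mathcal M^j$ and $u<U$. Then

$$
\|e_m^u\|_*
\overset{(a1)}{\le}\eta L\,\Big\|\sum_{k<u}\big(\nabla\mathcal L_m(\theta)+\xi_m^k\big)+\sum_{k<u}e_m^k\Big\|_*
\overset{(b1)}{\le}x\sqrt{a+\nu^2}+xD,
$$

where (a1) is the Lipschitz bound, and (b1) uses the triangle inequality and orthogonality. Taking the maximum and using $(1-x)^{-2}\le\frac43$ gives

$$
D^2\le\tfrac43x^2(a+\nu^2).
\tag{6}
$$

Averaging the $SU$ minibatch gradients gives $\theta^{j+1}=\theta-\eta Ud$, where $d=g+b+\bar\xi+\bar e$. The averages satisfy $\mathbb E_j\bar\xi=0$, $\|\bar\xi\|_*^2\le\nu^2/S$ and $\|\bar e\|_*\le D$. Hence

$$
\|d\|_*^2\le\Big(\sqrt{a+\nu^2/S}+D\Big)^2\le\tfrac32(a+\nu^2/S)+3D^2 .
\tag{7}
$$

It follows that

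$$
\begin{aligned}
\frac{\mathbb E_j\mathcal L(\theta^{j+1})-\mathcal L(\theta)}{\eta U}+\langle g,b\rangle
&\overset{(a2)}{\le}-\|g\|^2+\|g\|D+\tfrac x2\|d\|_*^2\\
&\overset{(b2)}{\le}-\tfrac78\|g\|^2+\tfrac{3x}4(a+\nu^2/S)+\tfrac94D^2\\
&\overset{(c2)}{\le}-\tfrac78\|g\|^2+\tfrac34\big(3x\|g\|^2+W\big),
\end{aligned}
$$

where (a2) is the smoothness of $\mathcal L$; (b2) uses (7), $\|g\|D\le\frac18\|g\|^2+2D^2$ and $\frac{3x}2\le\frac14$; and (c2) uses (6) and $x+4x^2\le\frac32x$. This is (3). ∎

### B. Proof of Theorem 1

Given $\mathcal F^j$, the last two terms of (3) have total expectation at most $2\|\mathbb E[b^j\mid\mathcal F^j]\|^2$, by completing the square. Taking full expectations and summing over $j<J$ proves (4).

For (2), use $SR\ge M$, and keep only the first term of $Z_1$ and the last term of $Z_2$:

$$
2cV\ge\frac{x\sigma_L^2}{SBU}+\frac{5x^2\sigma_L^2}{U}+6x\sigma_G^2\ge W+3x\sigma_G^2 .
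\tag{8}
$$

If $4c\beta_J\le x\sigma_G^2$, this gives $V\ge\frac W{2c}+6\beta_J$. Dividing (4) by $1-3x\ge\max\{2c,\frac58\}$ now yields (2). Part 1 follows from $\beta_J\le\sigma_G^2$ and $\frac x4\le\frac{1-3x}2$. Part 2 follows from $c_0\le\frac{1-3x}2$. ∎

### C. Proof of Proposition 1

Each time an overdue worker is passed over, $S$ workers of at least its age are selected. These remain younger than it until it is selected, so this can happen at most $\lfloor(M-1)/S\rfloor$ times in a row. Thus every worker is selected in any $R_0$ consecutive rounds.

Take $\mathcal L_1=\frac12(\theta-1)^2$, $\mathcal L_m=\frac12\theta^2$ for $m\ge2$, and $\theta^0=0$. Choose the dataset sizes so that $p_1\le1/(2SR_0)$. Then $g^j=\theta^j-p_1$ and, with $\gamma=1-(1-\eta)^U$,

$$
\theta^{j+1}=(1-\gamma)\theta^j+\frac\gamma S\,\mathbb I\{1\in\mathcal M^j\}\in[0,1].
$$

Summing gives $\sum_{j<J}\theta^j\ge\lfloor J/R_0\rfloor/S-1/\gamma$ on every sample path. The average of $g^0,\dots,g^{J-1}$ is therefore at least $1/(2SR_0)-O(1/J)$, and Jensen's inequality gives the claim. ∎

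### D. Proof of Proposition 2

Let $M=2n$, where $n\eta\ge5(\eta-\log\eta)$. Index the coordinates of $\theta$ by the vectors $v\in\{\pm1\}^M$ with $\sum_mv_m=0$, and start with all coordinates equal to $1$. Let $A_m$ be the diagonal matrix whose entry at $v$ is $v_m$. With $\rho=1+\|\theta\|^2$, define

$$
\mathcal L=\sum_v\big(\theta_v^2-\tfrac12\theta_v\theta_{-v}\big),\qquad
h_m=\frac{\theta^\top A_m\theta}{\rho},\qquad
\mathcal L_m=\mathcal L-8h_m .
$$

Since $\sum_mA_m=0$, the $\mathcal L_m$ average to $\mathcal L$, whose Hessian has eigenvalues $1$ and $3$. Moreover, $|h_m|\le1-1/\rho$, and

$$
\rho\nabla h_m=2(A_m-h_mI)\theta,\qquad
\rho\nabla^2h_m=2(A_m-h_mI)-2\theta\nabla h_m^\top-2\nabla h_m\theta^\top .
$$

Thus $\|\nabla h_m\|\le2$ and $\|\nabla^2h_m\|\le8$, so Assumptions 1–2 hold. Also $\|\theta^{j+1}\|\le(1-\eta)\|\theta^j\|+16\eta$, so $\|\theta^j\|\le C:=\max\{16,\|\theta^0\|\}$ for all $j$.

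When worker $m$ is selected, the update is

$$
\theta_v^{j+1}=\lambda\theta_v^j+\eta\theta_{-v}^j,
\qquad
\lambda=1-2\eta+16\eta\,\frac{v_m-h_m}{\rho}\ge1-34\eta>0 .
$$

All coordinates therefore stay positive. If $v_m=1$, then $\lambda\ge1-2\eta+16\eta/\rho^2$. This is at least $1+2\eta\ge e^\eta$ when $\|\theta^j\|\le1$, and at least $1-2\eta\ge e^{-3\eta}$ otherwise. In both cases,

$$
\log\lambda\ge\eta-4\eta\|\theta^j\|^2 .
\tag{9}
$$

AgeSel selects each worker once in the first $M$ rounds and then repeats that order. Divide the rounds into blocks of length $n$. Each block determines the vector $v$ that equals $+1$ exactly on its workers, and consecutive blocks have opposite vectors. In each block, use $\theta_v^{j+1}\ge\eta\theta_{-v}^j$ for the first round and (9) for the others. Chaining these bounds over $k$ blocks gives

$$
\log C\ge k\big(\log\eta+(n-1)\eta\big)-4\eta\sum_{j<kn}\|\theta^j\|^2 .
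$$

By the choice of $n$, we obtain $\sum_{j<kn}\|\theta^j\|^2\ge kn/5-(\log C)/(4\eta)$ on every sample path. Since $\|g^j\|\ge\|\theta^j\|$, the claim follows. ∎

### E. Proof of Theorem 2

By Appendix C, the ages are bounded. The age vectors $\tau^j$ thus form a finite Markov chain, whose transition matrix $P$ depends only on $M$, $S$ and $\tau_{\max}$ and is invariant under relabeling the workers. Let $q_m(\tau)$ be the probability of selecting worker $m$ in state $\tau$.

We first show that $q_m$ has stationary mean $S/M$ on every recurrent class. Starting from a state of the class, seat the workers around a circle in order of decreasing age, and select successive blocks of $S$ seats. Each block consists of $S$ oldest workers, so every transition has positive probability and stays in the class. Once everyone has been selected, a further round rotates the age vector by $S$ seats, while permuting the latest block leaves it unchanged. These relabelings therefore preserve the class and its unique stationary law. They act transitively on the workers, because rotations by multiples of $S$ bring any seat into that block. So all $q_m$ have the same mean, which is $S/M$ since $\sum_mq_m=S$.

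The stationary laws span the left null space of $I-P$. Hence there are functions $\phi_m$ with $q_m/S-1/M=\phi_m-P\phi_m$. Set

$$
K=\max\Big\{1,\ \max_\tau\sum_m|\phi_m(\tau)|\Big\},\qquad
F(\theta,\tau)=\sum_m\phi_m(\tau)\langle\nabla\mathcal L(\theta),\delta_m(\theta)\rangle .
$$

Since $\sum_m\delta_m=0$, we have $\mathbb E\langle g^j,b^j\rangle=\mathbb E[F(\theta^j,\tau^j)-F(\theta^j,\tau^{j+1})]$. Summation by parts gives

$$
\sum_{j<J}\mathbb E\langle g^j,b^j\rangle
=\mathbb E\big[F(\theta^0,\tau^0)-F(\theta^{J-1},\tau^J)\big]
+\sum_{j<J-1}\mathbb E\big[F(\theta^{j+1},\tau^{j+1})-F(\theta^j,\tau^{j+1})\big].
$$

The two boundary terms obey $|F(\theta^j,\tau)|\le K\sigma_G\|g^j\|\le\frac1{32}\|g^j\|^2+8K^2\sigma_G^2$. For the other terms, (6) and (7) give $x\|d\|_*^2\le4x\|g^j\|^2+\frac32W$. As each $\delta_m$ is $2L$-Lipschitz,

$$
\begin{aligned}
\mathbb E_j\big|F(\theta^{j+1},\tau^{j+1})-F(\theta^j,\tau^{j+1})\big|
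&\le Kx\|d\|_*\big(\sigma_G+2\|g^j\|\big)\\
&\le\tfrac{Kx}2\big(\|d\|_*^2+3\sigma_G^2+6\|g^j\|^2\big)
\le5Kx\|g^j\|^2+\tfrac54KW .
\end{aligned}
$$

Because $5Kx\le\frac1{16}$, the last two terms of (3), averaged over $j<J$, have expectation at most $\frac54KW+16K^2\sigma_G^2/J$. Summing (3) therefore yields

$$
(1-3x)G_J\le\frac{4\Delta}{3\eta UJ}+\frac83KW+\frac{64K^2\sigma_G^2}{3J}.
$$

Dividing by $1-3x\ge\max\{2c,\frac{77}{80}\}$ and using $W\le2cV$ from (8) gives (5). ∎
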